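# Transfer Learning for High-Dimensional Regression with Heavy-Tailed Compositional Covariates: Minimax Rates and a Two-Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for transfer learning in sparse log-contrast regression rest on sub-Gaussian covariates. We assume only a small-ball condition and a bounded $b$th moment for each covariate, $1\le b\le2$, and we leave the covariate shift unrestricted. For every such $b$ we prove an upper bound on the $\ell_2$ error, with a matching minimax lower bound when the dimension is polynomially large and the sources are balanced. Two moments suffice for the familiar sub-Gaussian rate. Below two moments, additional terms can erase the whole gain from transfer, even with Gaussian errors. We also give a convex procedure that attains the rate of Hu, Luo, Ma and Zhou under second-moment conditions, without their covariance heterogeneity factor and with a growing number of sources.

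*Key words and phrases:* Compositional data, Covariate shift, Heavy tails, Minimax rate, Transfer learning.

## 1. Introduction

Microbiome covariates are relative abundances, so they enter a regression through log-ratios. The log-contrast model of Aitchison and Bacon-Shone (1984) expresses this as a zero-sum constraint on the coefficients. Lin et al. (2014) and Shi et al. (2016) developed its sparse and subcompositional versions. A taxon that occasionally blooms or nearly vanishes produces extreme log-ratios, which makes the tails of the covariates a natural concern.

When the target cohort is small, related cohorts can help. Hu et al. (2026) consider an $s$-sparse target coefficient in dimension $p$, with $n_0$ target observations and $n_{\mathcal A}$ observations from sources whose coefficients lie within $\ell_1$ distance $h$ of it. Their main theorem bounds the squared error of a constrained two-step Lasso by a multiple of

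$$
\frac{s\log p}{n_0+n_{\mathcal A}}+\frac{s\log p}{n_0}\wedge C_\Sigma h\sqrt{\frac{\log p}{n_0}}\wedge(C_\Sigma h)^2. \tag{1.1}
$$

Here $C_\Sigma\ge1$ measures covariance heterogeneity. The covariates are sub-Gaussian, and the number of informative sources is bounded.

For ordinary covariates, (1.1) with $C_\Sigma=1$ is the minimax rate of Li et al. (2022); see also Tian and Feng (2023). Li et al. (2024) and He et al. (2024, 2026) removed $C_\Sigma$ by fitting a contrast for each source. Huang et al. (2022) and Bai et al. (2024) allow heavy-tailed errors through quantile regression. To our knowledge, all these results need sub-Gaussian or bounded covariates. Heavy-tailed covariates have been studied for a single sample, for instance by Lecué and Mendelson (2017), Sun et al. (2020), Fan et al. (2021) and Liu and Novikov (2024). Zhou et al. (2026) need slightly more than two moments for linear regression.

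The single-sample theory does not settle the transfer problem, because contrasts are small in $\ell_1$ but need not be sparse. A contrast can be spread over many covariates that are rarely large. We show that it can then conceal a substantial change in the coefficients of other, well-behaved covariates.

We make three contributions. First, we determine the minimax $\ell_2$ rate for each moment order $b\in[1,2]$ (Theorems 1 and 2). Second, we deduce that $b=2$ is the exact threshold for the sub-Gaussian transfer rate (Corollary 1). Third, we show that two convex programs attain that rate under second-moment conditions (Theorem 3).

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Materials below.

We write $\wedge$ and $\vee$ for minimum and maximum, evaluated before sums. For $x,y\in\mathbb R^n$, let $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. Let $\|v\|_\Sigma^2=v^\top\Sigma v$. The symbol $[x]_\tau$ denotes $x$ with every entry clipped to $[-\tau,\tau]$. Unnumbered constants $c,C$ may change from line to line.

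## 2. Methodology

### 2.1 Model

The taxa are divided into groups of size at least two. The covariate vector $z\in\mathbb R^p$, $p\ge3$, stacks the groupwise centered log-ratios and any non-compositional covariates. Let $V$ be the space of vectors whose entries sum to zero within each group. Let $V_T$ be its subspace of vectors supported on $T$.

The target has index $0$. The informative set $\mathcal A$ is known, with $K=|\mathcal A|\ge1$ and $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$. The studies are independent, and study $k$ has $n_k$ i.i.d. rows satisfying

$$
y^{(k)}=Z^{(k)}w^{(k)}+\varepsilon^{(k)},\qquad w^{(k)}\in V.
$$

Put $\beta=w^{(0)}$ and $\delta_k=w^{(k)}-\beta$. The parameter space $\Theta(s,h)$, $s\ge1$, is defined by $\|\beta\|_0\le s$ and $\max_{k\in\mathcal A}\|\delta_k\|_1\le h$.

For a noise level $\sigma$ and a moment order $b\in[1,2]$, define

$$
\gamma=1-\frac1b,\qquad \eta_k=\frac{\log p}{n_k},\qquad \eta_{\mathcal A}=\frac{K\log p}{n_{\mathcal A}},
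$$

$$
r_{\mathcal A}=\sigma\sqrt{\frac{s\log p}{n_{\mathcal A}}}+h\eta_{\mathcal A}^{\gamma},\qquad H=h+\sqrt s\,r_{\mathcal A}.
$$

The sub-Gaussian rate and the rate under $b$ moments are, respectively,

$$
\psi=\frac{\sigma^2s\log p}{n_{\mathcal A}}+\sigma^2s\eta_0\wedge\sigma h\sqrt{\eta_0}\wedge h^2,
$$

$$
\Psi_b=\psi+\underbrace{h^2\eta_{\mathcal A}^{2\gamma}\wedge\sigma^2s\eta_0}_{\text{source term}}+\underbrace{H^2\eta_0^{2\gamma}\wedge\sigma^2s^2\eta_0^2\wedge h^2}_{\text{target term}}. \tag{2.1}
$$

### 2.2 Oracle Trans-Coda-Balance algorithm

Consider one study with design $Z$ and $n$ rows. Put $\eta=\log p/n$ and $\tilde Z=[Z]_{\eta^{-1/b}}$. Let $u$ be a unit vector, $|T|\le2s$, and $\omega\in[-C_1,C_1]^n$. We call $\omega$ a *weight of the first kind* for $(T,u)$ if

$$
\langle\omega,Zv\rangle_n=u^\top v\ \ (v\in V_T),\qquad |\langle\omega,\tilde Zd\rangle_n-u^\top d|\le C_1\eta^\gamma\|d\|_1\ \ (d\in V). \tag{2.2}
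$$

We call it a *weight of the second kind* for $u$ if

$$
|\langle\omega,Zv\rangle_n-u^\top v|\le C_1\sqrt{s\eta}\,\|Zv\|_n\qquad(v\in V,\ \|v\|_0\le2s). \tag{2.3}
$$

Weights are always chosen as functions of the design alone. They adapt the debiasing idea of Javanmard and Montanari (2014). We combine the resulting linear estimates as in the polyhedral method of Juditsky and Nemirovski (2020).

Let $\mathcal U_m$ consist of the pairs $(T,u)$ with $|T|=m\wedge p$ and $u$ in a minimal $(1/p)$-net of the unit sphere of $\mathbb R^T$. Then $|\mathcal U_m|\le(3p^2)^m$.

**Algorithm 1: Oracle Trans-Coda-Balance**

**Input:** the data, $(s,h,\sigma,b)$, and constants $C_1,C_2,C_3$. Discard the sources with $n_k<n_{\mathcal A}/(2K)$. Let $\alpha_k$ be the share of source $k$ in the remaining source sample.

**Step 1.** Using source weights of the first kind, find an $s$-sparse $\tilde\beta\in V$ such that

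$$
\Big|\sum_k\alpha_k\langle\omega^{(k)}_{T,u},\,y^{(k)}-Z^{(k)}\tilde\beta\rangle_{n_k}\Big|\le C_2r_{\mathcal A}+h\|u\|_\infty\quad\text{for all }(T,u)\in\mathcal U_{2s}.
$$

**Step 2.** Let $\check\beta$ be the target least squares estimator over the $s$-sparse vectors of $V$. If $H\eta_0^\gamma\le\sigma s\eta_0$, let $\beta'=\tilde\beta$ and let $\omega_u$ be a target weight of the first kind for $(\emptyset,u)$. Otherwise let $\beta'=\check\beta$ and let $\omega_u$ be a target weight of the second kind. With $m=(\lfloor h/(\sigma\sqrt{\eta_0})\rfloor+1)\wedge p$, compute

$$
\hat t_u=u^\top\beta'+\langle\omega_u,\,y^{(0)}-Z^{(0)}\beta'\rangle_{n_0},\qquad (T,u)\in\mathcal U_m.
$$

**Step 3.** Let $\bar\beta$ minimize $\max_{\mathcal U_m}|u^\top\bar\beta-\hat t_u|$ over $V\cap(\tilde\beta+\mathcal K)$, where

$$
\mathcal K=\{e+d:\|e\|_2\le C_3r_{\mathcal A},\ \|d\|_1\le C_3h\}.
$$

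**Output:** $\hat\beta=\bar\beta$ if $\Psi_b<\sigma^2s\eta_0$, and $\hat\beta=\check\beta$ otherwise. Return $0$ if a step is infeasible.

All the choices are semialgebraic and can be made measurably.

### 2.3 Oracle Trans-Coda-Huber algorithm

Algorithm 1 takes exponential time. Under second-moment conditions there is a convex alternative that uses neither $s$ nor $h$. It combines the fused penalty and averaging step of He et al. (2024) with covariate clipping (Fan et al., 2021; Sun et al., 2020). We symmetrize the errors by differencing, as do Pensia et al. (2025). The shared coefficient and the contrasts use different clipping levels, so that each clipping bias is absorbed by the corresponding penalty.

Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-1/2$ otherwise.

**Algorithm 2: Oracle Trans-Coda-Huber**

**Input:** the data and $\sigma$. Within each study, replace disjoint pairs of observations by their differences divided by $\sqrt2$. Divide the responses by $3\sigma$. With sample sizes now counting pairs, set

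$$
\alpha_k=\frac{n_k}{n_{\mathcal A}},\quad \tau=\sqrt{\frac{n_{\mathcal A}}{\log p}},\quad \tau_k=\sqrt{\frac{n_k}{\log p}},\quad \lambda=\frac{200}{\tau},\quad \lambda_k=\frac{800}{\tau_k}.
$$

**Step 1.** Let $(\hat w,(\hat d_k))$ minimize, over $V^{K+1}$,

$$
\frac1{n_{\mathcal A}}\sum_{k\in\mathcal A}\sum_i\rho\big(y_i^{(k)}-[z_i^{(k)}]_\tau^\top w-[z_i^{(k)}]_{\tau_k}^\top d_k\big)+\lambda\|w\|_1+\sum_{k\in\mathcal A}\alpha_k\lambda_k\|d_k\|_1.
$$

Put $\bar w=\hat w+\sum_k\alpha_k\hat d_k$.

**Step 2.** Let $\hat d$ minimize, over $V$,

$$
\frac1{n_0}\sum_i\rho\big(y_i^{(0)}-z_i^{(0)\top}\bar w-[z_i^{(0)}]_{\tau_0}^\top d\big)+\lambda_0\|d\|_1.
$$

**Output:** $\hat\beta^{\rm H}=3\sigma(\bar w+\hat d)$.

## 3. Theoretical results

**Assumption 1 (Errors).** In every study, $E(e^{t\varepsilon}\mid z)\le e^{\sigma^2t^2/2}$ for all real $t$.

**Assumption 2 ($b$ moments and small ball).** In every study, $\max_jE|z_j|^b\le1$ and $P(|z^\top v|\ge\kappa\|v\|_2)\ge\kappa$ for all $v\in V$.

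**Assumption 3 (Sample sizes).** $K\le p$, $n_0\le n_{\mathcal A}$, and $s(\eta_0\vee\eta_{\mathcal A})\le c_0$ for a small constant $c_0$.

The small-ball condition replaces a lower eigenvalue bound. It is imposed only on $V$, so the singularity of centered log-ratios causes no difficulty. Nothing links the covariate laws of different studies, and covariance matrices need not exist.

**Theorem 1 (Convergence rate under $b$ moments).** *Let $b\in[1,2]$ and $\epsilon\in(0,1)$. Suppose Assumptions 1–3 hold with $c_0=c_0(\kappa)$. There are constants $C_1,C_2,C_3,C$, depending only on $(\kappa,\epsilon)$, such that throughout $\Theta(s,h)$ Algorithm 1 satisfies*

$$
P\big(\|\hat\beta-\beta\|_2^2\le C\Psi_b\big)\ge1-\epsilon-C/p.
$$

The next result shows that every term of $\Psi_b$ is needed.

**Theorem 2 (Minimax lower bound).** *Let $b\in[1,2]$, $s\ge4$, $p\ge n_{\mathcal A}^3$ and $\max_{k\in\mathcal A}n_k\le C_*n_{\mathcal A}/K$. Let $\kappa$ be at most a small absolute constant, and let Assumption 3 hold with $c_0=c_0(C_*)$. For every grouping of the taxa,*

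$$
\inf_{\hat\beta}\ \sup\ P\big(\|\hat\beta-\beta\|_2^2\ge c\Psi_b\big)\ge\frac14,
$$

*where $c=c(C_*)>0$ and the supremum is over $\Theta(s,h)$ and all laws satisfying Assumptions 1 and 2. The bound for $\psi$ and the source term holds even with Gaussian errors independent of the covariates.*

The balance condition is automatic when $K$ is bounded, as in Hu et al. (2026).

The source term arises because a contrast of $\ell_1$ size $h$ can conceal a change in $\beta$ of $\ell_2$ size $h\eta_{\mathcal A}^\gamma$. The target term is the same effect in the debiasing step, where $H$ is the $\ell_1$ uncertainty left by the sources. At $b=1$ the rate is of order $\sigma^2s\log p/n_{\mathcal A}+\sigma^2s\eta_0\wedge h^2$, so debiasing brings no gain in rate.

**Corollary 1 (Two-moment threshold).**

*(i) Suppose Assumption 3 holds, $Kn_0\lesssim n_{\mathcal A}$ and $s\eta_0^{2\gamma}\lesssim1$. Then $\Psi_b\asymp\psi$ for every $h$. At $b=2$ the last condition is automatic.*

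*(ii) Fix $b<2$ and put $\iota=(2-b)/(4b)$. There are single-source problems with independent Gaussian errors, satisfying the size conditions of Hu et al. (2026, Theorem 1), in which $\eta_0\to0$ and $\psi\asymp\eta_0^{2\iota}$, while the minimax squared error is of order $\eta_0^{\iota}$. The latter is the target-only rate.*

Thus, for any moment order below two, the sources can be useless in a problem where the sub-Gaussian theory promises to square the error.

For Algorithm 2 we replace Assumptions 1–3 by the following condition.

**Assumption 4 (Second moments).** $K\le p$ and every $n_k\ge2$. In each study $k\in\mathcal A\cup\{0\}$, the error is independent of $z$ and has variance at most $\sigma^2$. The covariates have mean zero and covariance $\Sigma_k$ with diagonal entries at most one, and

$$
E|z^\top v|\ge\kappa|v|_k\quad(v\in V),\qquad\text{where }|v|_k=\|v\|_2\vee\|v\|_{\Sigma_k}\vee\|v\|_{\Sigma_0}.
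$$

**Theorem 3 (Convergence rate of the convex procedure).** *Suppose Assumption 4 holds, and let*

$$
\mathcal E=\frac{\sigma^2s\log p}{n_{\mathcal A}}+\sigma h\sqrt{\eta_0\vee\eta_{\mathcal A}}\wedge h^2.
$$

*There are $c,C>0$, depending only on $\kappa$, such that if $\mathcal E\le c\sigma^2$, then throughout $\Theta(s,h)$, with probability at least $1-2/p$,*

$$
\|\hat\beta^{\rm H}-\beta\|_2^2\vee\|\hat\beta^{\rm H}-\beta\|_{\Sigma_0}^2\le C\mathcal E.
$$

*If also $n_0\ge\log p$ and the target rows have bounded sub-Gaussian norm, then $\|Z^{(0)}(\hat\beta^{\rm H}-\beta)\|_{n_0}^2\lesssim\mathcal E$ with probability at least $1-4/p$.*

To compare with (1.1), we read the design assumption of Hu et al. (2026) as applying jointly to the latent log-abundances and the other covariates, as identifiability requires. It gives $\|z^\top v\|_{L_4}\lesssim\|z^\top v\|_{L_2}\asymp\|v\|_2$ on $V$. After rescaling, the Paley–Zygmund and Hölder inequalities yield the covariate conditions in Assumptions 2 and 4.

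Their size conditions give $\eta_{\mathcal A}\lesssim\eta_0$, $h\lesssim s\sqrt{\eta_0}$ and $\mathcal E=o(1)$. Theorem 3 therefore delivers (1.1) with $C_\Sigma$ replaced by one. It continues to do so with only two moments and with any $K\le p$ satisfying $Kn_0\lesssim n_{\mathcal A}$.

## 4. Discussions

A bounded second moment is the weakest moment condition that preserves the usual transfer rate, and (2.1) gives the price of assuming less.

Several questions remain. Our lower bound needs $p\ge n_{\mathcal A}^3$, and the rate may be smaller in lower dimension. The lower bound for the target term uses errors whose conditional law depends on one covariate, so that term might be smaller for independent errors. Algorithm 1 requires $s$ and $h$, and we do not know whether its rate is attainable in polynomial time for $b<2$. We have not treated an unknown informative set or carried out numerical experiments.

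## Supplementary Materials

### S1. Proof of Theorem 1

The first lemma combines the small-ball property of sparse vectors with Maurey's sampling argument, in the spirit of Oliveira (2013) and Lecué and Mendelson (2017).

**Lemma 1.** *Consider one study satisfying Assumption 2, with $s\eta\le2c_0$. If $c_0$ is small and $C_1$ is large in terms of $\kappa$, then with probability at least $1-9p^{-2}$, weights of both kinds exist for all $(T,u)$, and $\|Zv\|_n\ge\kappa^2\|v\|_2/2$ for all $2s$-sparse $v\in V$.*

*Proof.* Let $q=\lfloor c_1/\eta\rfloor$ for a small $c_1\le\kappa/20$, and take $c_0$ so small that $q\ge8s$.

*Two events.* A class of sets with shatter coefficient $\mathcal S_n$ satisfies $P(\sup|P_n-P|>t)\le8\mathcal S_ne^{-nt^2/32}$ (Devroye et al., 1996, Theorem 12.5). The sets $\{z:|z^\top v|\ge\kappa\|v\|_2\}$ with $\|v\|_0\le q$ are unions of two half-spaces. For $c_1$ small, Sauer's lemma gives

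$$
\mathcal S_n\le p^q\{en/(q+1)\}^{2(q+1)}\le e^{\kappa^2n/256}.
$$

Take $t=\kappa/2$. Outside probability $8e^{-\kappa^2n/256}\le8p^{-2}$,

$$
\#\{i:|z_i^\top v|\ge\kappa\|v\|_2\}\ge\kappa n/2\quad\text{for every $q$-sparse }v\in V. \tag{S.1}
$$

This proves the last claim of the lemma.

Let $\tau=\eta^{-1/b}$. The variables $\tilde z_{ij}^2/\tau^2$ lie in $[0,1]$ and have mean at most $\tau^{-b}=\eta$. By a Chernoff bound, outside probability $p^{-2}$ we have $\sum_i\tilde z_{ij}^2/\tau^2\le5\log p$ for all $j$. Each column $\tilde Z_j$ then has at most $5\log p$ clipped entries and satisfies $\|\tilde Z_j\|_n\le\tau\sqrt{5\eta}$.

*Sampling.* Any $d\in V$ with $\|d\|_1=1$ is a convex combination of 2-sparse vectors of $V$ with unit $\ell_1$ norm. Indeed, for $i,j$ in a group $g$, give $(e_i-e_j)/2$ the weight $2d_i^+d_j^-/\sum_{l\in g}d_l^+$. For a non-compositional $j$, give $\operatorname{sgn}(d_j)e_j$ the weight $|d_j|$.

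For general $d\in V$, let $d'$ be $\|d\|_1$ times the average of $\lfloor q/4\rfloor$ independent draws from this distribution. Then $Ed'=d$ and

$$
E\|\tilde Z(d-d')\|_n\le\|d\|_1\tau\sqrt{5\eta/\lfloor q/4\rfloor}\le C\eta^\gamma\|d\|_1.
$$

If $v\in V$ is $2s$-sparse, then $v+d'$ is $q$-sparse. Also $\tilde Zd'$ and $Zd'$ differ in at most $5q\log p\le\kappa n/4$ rows. By (S.1), $n^{-1}\|Zv+\tilde Zd'\|_1\ge\kappa^2\|v+d'\|_2/4$. Taking expectations and using Jensen's inequality gives

$$
\|v+d\|_2\le Cn^{-1}\|Zv+\tilde Zd\|_1+C\eta^\gamma\|d\|_1. \tag{S.2}
$$

Next, for $v\in V$, let $\nu(v)$ be the infimum of $\sum_i\|Zv_i\|_n$ over finite decompositions of $v$ into nonzero $2s$-sparse vectors $v_i\in V$. Given a decomposition for which this sum is $G$, draw $Gv_i/\|Zv_i\|_n$ with probability $\|Zv_i\|_n/G$. The average $v'$ of $\lfloor q/(2s)\rfloor$ draws is $q$-sparse, has mean $v$, and satisfies $E\|Z(v-v')\|_n\le CG\sqrt{s\eta}$. As before,

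$$
\|v\|_2\le Cn^{-1}\|Zv\|_1+C\sqrt{s\eta}\,\nu(v). \tag{S.3}
$$

*Duality.* Suppose a linear functional satisfies $F(x)\le Cn^{-1}\|Ax\|_1+N(x)$, with $A$ linear and $N$ a seminorm. Extend $F$ from the subspace $\{(Ax,x)\}$ by the Hahn–Banach theorem. This yields $\omega\in[-C,C]^n$ with $|F(x)-\langle\omega,Ax\rangle_n|\le N(x)$ for all $x$.

Applying this to (S.2), with $F(v,d)=u^\top(v+d)$ on $V_T\times V$, gives (2.2). Applying it to (S.3), with $F(v)=u^\top v$, gives (2.3). ∎

*Proof of Theorem 1.* The retained sources contain at least $n_{\mathcal A}/2$ observations and have $\eta_k\le2\eta_{\mathcal A}$. Outside probability $C/p$, Lemma 1 holds in all of them and in the target. Since $E|z_j-\tilde z_j|\le\tau^{1-b}=\eta^\gamma$, every fixed $d$ satisfies

$$
E\,n^{-1}\|(Z-\tilde Z)d\|_1\le\eta^\gamma\|d\|_1. \tag{S.4}
$$

*Step 1.* We first show that $\beta$ is feasible. Write

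$$
y^{(k)}-Z^{(k)}\beta=\tilde Z^{(k)}\delta_k+(Z^{(k)}-\tilde Z^{(k)})\delta_k+\varepsilon^{(k)}.
$$

Uniformly over $\mathcal U_{2s}$, the three parts contribute as follows.

- The first contributes at most $h\|u\|_\infty+Ch\eta_{\mathcal A}^\gamma$, by (2.2).
- The second contributes at most $C_1\sum_k\alpha_kn_k^{-1}\|(Z^{(k)}-\tilde Z^{(k)})\delta_k\|_1$. By (S.4) and Markov's inequality, this is at most $Ch\eta_{\mathcal A}^\gamma$ outside probability $\epsilon/2$.
- The third contributes at most $C\sigma\sqrt{s\log p/n_{\mathcal A}}$ outside probability $1/p$, by a union bound conditional on the designs.

Hence $\beta$ is feasible for large $C_2$.

Let $v=\beta-\tilde\beta\in V_T$, where $|T|=2s\wedge p$. The identity in (2.2) gives $|u^\top v|\le2C_2r_{\mathcal A}+2h\|u\|_\infty$ on the net for $T$. For an arbitrary unit $u\in\mathbb R^T$, the bound increases by at most $(2h+\|v\|_2)/p$. Taking $u$ parallel to $v$ shows that $\|v\|_2\le C(r_{\mathcal A}+h)$. Unit vectors have $\|u\|_\infty\ge1/p$, so for large $C_3$,

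$$
u^\top v\le C_3(r_{\mathcal A}\|u\|_2+h\|u\|_\infty)\qquad(u\in\mathbb R^T).
$$

The right side is the support function of the sum of an $\ell_2$ ball and an $\ell_1$ ball in $\mathbb R^T$. Therefore $v\in\mathcal K$ and $\|v\|_1\le CH$.

*Step 2.* Let $\Pi_T$ be the projection onto $Z^{(0)}V_T$. The basic inequality for least squares, a net argument and a union bound give, outside probability $1/p$,

$$
\|Z^{(0)}(\check\beta-\beta)\|_{n_0}\le2\max_{|T|\le2s}\|\Pi_T\varepsilon^{(0)}\|_{n_0}\le C\sigma\sqrt{s\eta_0}. \tag{S.5}
$$

By Lemma 1, $\|\check\beta-\beta\|_2^2\le C\sigma^2s\eta_0$. This settles the case $\Psi_b\ge\sigma^2s\eta_0$.

With $v'=\beta-\beta'$, we have

$$
\hat t_u-u^\top\beta=\{\langle\omega_u,Z^{(0)}v'\rangle_{n_0}-u^\top v'\}+\langle\omega_u,\varepsilon^{(0)}\rangle_{n_0}.
$$

If $\beta'=\tilde\beta$, then $v'$ is independent of the target sample. By (2.2), (S.4) and Markov's inequality, the term in braces is at most $CH\eta_0^\gamma$ in absolute value for all $u$, outside probability $\epsilon/2$. If $\beta'=\check\beta$, it is at most $C\sigma s\eta_0$ by (2.3) and (S.5). A union bound for the noise then gives, outside a further probability $1/p$,

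$$
\max_{\mathcal U_m}|\hat t_u-u^\top\beta|\le\Delta:=C\big(\sigma\sqrt{m\eta_0}+H\eta_0^\gamma\wedge\sigma s\eta_0\big).
$$

*Step 3.* Since $\beta\in\tilde\beta+\mathcal K$, we have $\bar\beta-\beta=e+d\in2\mathcal K$ and $\max_{\mathcal U_m}|u^\top(\bar\beta-\beta)|\le2\Delta$. The first fact gives $\|\bar\beta-\beta\|_2\le C(r_{\mathcal A}+h)$.

Let $T$ index the $m$ largest entries of $|d|$. On $T$, the error has norm at most $4\Delta$. Off $T$, its norm is at most $\|e\|_2+\|d\|_1/\sqrt m$, and it vanishes if $m=p$. Use this decomposition when $h>\sigma\sqrt{\eta_0}$, and the previous bound otherwise. In both cases,

$$
\|\bar\beta-\beta\|_2^2\le C\big[r_{\mathcal A}^2+h^2\wedge\{\sigma h\sqrt{\eta_0}+H^2\eta_0^{2\gamma}\wedge\sigma^2s^2\eta_0^2\}\big].
$$

If $\Psi_b<\sigma^2s\eta_0$, no minimum in $\Psi_b$ is attained at $\sigma^2s\eta_0$. The right side is then at most $C\Psi_b$. ∎

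### S2. Proofs of Theorem 2 and Corollary 1

It suffices to bound each summand of $\Psi_b$ separately. Since $p\ge n_{\mathcal A}^3\ge c_0^{-3}$, we may take $p$ large.

**Removing the constraint.** Choose $p'\ge p/3$ unit vectors $a_l\in V$ with disjoint supports, each of the form $(e_i-e_j)/\sqrt2$ or $e_j$. Given covariates $W\in\mathbb R^{p'}$, set $z=c(\sum_lW_la_l+G^\perp)$, where $G^\perp$ is an independent standard Gaussian vector on the orthogonal complement of the $a_l$ in $V$. Every vector of $V$ is a valid covariate vector, as one sees by exponentiating and normalizing within groups.

Map a coefficient $\theta$ to $c^{-1}\sum_l\theta_la_l$. This at most doubles sparsity and changes norms by constant factors. Rescaling $h$ by a constant changes $\Psi_b$ by a constant factor. We may therefore work in $\mathbb R^{p'}$, with sparsity $s'=\lfloor s/2\rfloor$ and with $b$th moments bounded by an absolute constant.

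**The rate $\psi$.** For $P\ge4m$, there are at least $\exp\{0.23\,m\log(P/m)\}$ subsets of $\{1,\dots,P\}$ of size $m$ with pairwise symmetric differences at least $m/2$ (Massart, 2007, Lemma 4.10). Hence, for $m\le s'$ and $a>0$, the first half of the coordinates carries at least $p^{m/10}$ vectors that are $m$-sparse, have $\ell_2$ norm $a$ and $\ell_1$ norm $a\sqrt m$, and are $a/\sqrt2$ apart.

Let $\beta$ range over this packing. Suppose all the corresponding data laws, possibly mixtures, have Kullback–Leibler divergence at most $m\log p/40$ from a common law. By Fano's inequality, every estimator then has error at least $a/3$ with worst-case probability at least $1/2$.

Following Li et al. (2022), take standard Gaussian covariates and $N(0,\sigma^2)$ errors.

- If $w^{(k)}=\beta$ for all $k$, the divergence from the zero model is $(n_0+n_{\mathcal A})a^2/(2\sigma^2)$. Take $m=s'$ and $a=c\sigma\sqrt{s\log p/n_{\mathcal A}}$.
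- If $w^{(k)}=0$ for $k\in\mathcal A$, the divergence is $n_0a^2/(2\sigma^2)$. Take $m=(\lfloor h/(\sigma\sqrt{\eta_0})\rfloor\vee1)\wedge s'$ and $a=c\{(h/\sqrt m)\wedge\sigma\sqrt{m\eta_0}\}$.

These choices give the two terms of $\psi$.

**Concealing a coefficient.** Cai and Guo (2017) used an unknown sparse correlation among Gaussian covariates to hide a coefficient. Here the correlation is carried by rare large entries.

Fix an integer $M\ge1$ and $f\in(0,1]$ with $\pi=f/M\le1/2$, and put $t=\pi^{-1/b}$. Let $x$ be a covariate vector with coefficient $\theta\ne0$. Write $a=\|\theta\|_2$, $g=x^\top\theta/a$ and $\mu=a/f$. We use two cases:

- **(G)** $x$ is standard Gaussian and $f=1$;
- **(R)** $x$ is a single uniform random sign.

Independently draw $B,B'\sim\text{Bernoulli}(f)$, $J$ uniform on $\{1,\dots,M\}$, $\zeta,\zeta'\sim N(0,9)$, $G_1,\dots,G_M\sim N(0,1)$ and $\varepsilon_1,\varepsilon_2\sim N(0,\sigma^2/4)$. Set

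$$
\xi_l=B\,1\{J=l\}(g+\zeta),\qquad W_l=G_l+t\xi_l,
$$

$$
y=x^\top\theta-\frac\mu t\sum_{l=1}^MW_l+\varepsilon,\qquad \varepsilon=\mu(B'-f)g+\mu B'\zeta'+\varepsilon_1+\varepsilon_2.
$$

Then $y=Y_1+Y_2+Y_3$, where

$$
Y_1=-\mu B(g+\zeta)+\varepsilon_1,\qquad Y_2=-\frac\mu t\sum_lG_l+\varepsilon_2,\qquad Y_3=\mu B'(g+\zeta').
$$

Reserve $M$ blocks of $L$ coordinates, and place $W_l$ at position $S_l$ of block $l$. Fill the other positions with independent decoys $G+t\xi$. Under the decoy law $Q$, the variables $G$ and $\xi$ are independent, $G\sim N(0,1)$, and $\xi$ is $N(0,9)$ with probability $\pi$ and zero otherwise. All unused coordinates are independent $N(0,1)$.

Suppose $\mu\le c_2\sigma$ for a small absolute $c_2$. For each fixed $S=(S_l)$, the construction has four properties.

1. *The error satisfies Assumption 1.* In case (G) it is Gaussian and independent of the covariates. In case (R), Hoeffding's lemma bounds its conditional variance proxy by $10\mu^2+\sigma^2/2$.

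2. *The covariates satisfy Assumption 2 up to scaling.* Their $b$th moments are bounded because $t^b\pi=1$. Now condition on which of the $\xi$'s are nonzero. A linear form with coefficient $v$ is then linear in independent Gaussian and sign variables. For some real $r$, its variance is at least $\|v+r\theta/a\|_2^2+9r^2\ge\|v\|_2^2/2$. The Paley–Zygmund inequality gives an absolute small-ball constant, also after $G^\perp$ is added.

3. *The response is independent of $x$, and its law depends on $\theta$ only through $a$.* In case (G), $g$ cancels from $Y_1+Y_3$. In case (R), $B'(g+\zeta')-B(g+\zeta)$ is symmetric given $g$, and changing the sign of $g$ reflects its law.

4. *The block coefficient $\vartheta_S$ is small.* It has $M$ entries equal to $-\mu/t$, so $\|\vartheta_S\|_1=a\pi^{-\gamma}$ and $\|\vartheta_S\|_2\le\mu$.

**Lemma 2.** *Draw $S$ uniformly and then draw $n$ rows. Let $P_\theta$ be the law of the data. Let $P^0$ keep the law of $(x,y)$ and replace all block entries by independent decoys. For an absolute constant $C_4$,*

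$$
\mathrm{KL}(P_\theta\|P^0)\le Me^{C_4n\pi}/L.
$$

*Suppose we also observe $n'$ rows with standard Gaussian covariates, the same coefficient $\vartheta_S$ and $N(0,\sigma^2)$ errors. Let $P^0$ make their responses independent of their covariates. Then the bound is multiplied by $\exp\{n'\mu^2/(t\sigma)^2\}$.*

*Proof.* We use the second-moment method, as in Ingster et al. (2010). Reveal the pair $(G,\xi)$ behind every block entry, which can only increase the divergence.

For $I\subseteq\{1,\dots,M\}$ with $|I|=j$, let $\mathcal J_I$ be one plus the $\chi^2$ divergence of the one-row law of $(x,y,G_I,\xi_I)$ from $P_{x,y}\otimes Q^{\otimes j}$. Square the full likelihood ratio using independent copies $S,S'$, and integrate out the entries used by only one of them. This gives

$$
1+\chi^2(P_\theta\|P^0)=E\,\mathcal J_I^n,\qquad I=\{l:S_l=S_l'\}.
$$

Here $|I|\sim\text{Binomial}(M,1/L)$, and $\mathrm{KL}\le\log(1+\chi^2)$. It therefore suffices to prove $\mathcal J_I\le e^{C_4j\pi}$.

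Replacing $y$ by $(Y_1,Y_2,Y_3)$ can only increase $\mathcal J_I$. Given $x$, the variable $Y_3$ is independent of the rest and drops out. The triple $(x,Y_1,\xi_I)$ is independent of $(Y_2,G_I)$, so two factors remain.

For the Gaussian pair, the factor is $(1-\varrho^2)^{-1}$, where $\varrho$ is the correlation of $Y_2$ with $\sum_{l\in I}G_l$. Thus

$$
(1-\varrho^2)^{-1}\le1+\frac{j(\mu/t)^2}{\operatorname{Var}(\varepsilon_2)}\le1+j\pi. \tag{S.6}
$$

The other factor is the mean of its likelihood ratio $\Lambda$ under the true law. On $\{\xi_I=0\}$,

$$
\Lambda=\frac{P(\xi_I=0\mid x,Y_1)}{(1-\pi)^j}\le(1-\pi)^{-j}.
$$

The complementary event has probability $j\pi$ and is independent of $(x,\zeta)$. On it,

$$
\Lambda=(1-\pi)^{1-j}\,e^{(g^2+2g\zeta)/18}\,\frac{p(Y_1\mid x,\xi_I)}{p(Y_1\mid x)}.
$$

Let $D$ be a conditionally independent copy of $B(g+\zeta)$ given $x$. The denominator is a Gaussian mixture over $D$. By Jensen's inequality, the last ratio has conditional mean at most $E_D\exp\{4\mu^2(g+\zeta-D)^2/\sigma^2\}$, given $(x,\xi_I)$.

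Now $Ee^{(g^2+2g\zeta)/9}=Ee^{g^2/3}\le\sqrt3$, and $g+\zeta-D$ has bounded sub-Gaussian norm. For $c_2$ small, the Cauchy–Schwarz inequality gives $E\Lambda\le(1-\pi)^{-j}(1+Cj\pi)$. Together with (S.6), this proves the first claim.

By the calculation in (S.6), each additional row contributes a factor of at most $1+j\mu^2/(t\sigma)^2$. This proves the second claim. ∎

Take $C_4\ge1$ and put $c_3=1/(12C_4)$. Then $e^{C_4n\pi}\le p^{1/12}$ whenever $\pi\le c_3\log p/n$.

**The source term.** Let $\theta$ be supported on the first half of the coordinates, with $\|\theta\|_2\le c_2\sigma$. In each source use case (G), with $x$ equal to that half and with

$$
M=\Big\lceil\max_{k\in\mathcal A}n_k/(c_3\log p)\Big\rceil.
$$

Place blocks of length $L\ge cp/M$ in the second half, and draw the positions independently across sources. Here $\pi\asymp\eta_{\mathcal A}$ and $KM^2\le Cp^{2/3}$. Properties 3 and 4 and Lemma 2 give

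$$
\|w^{(k)}-\theta\|_1\le C\|\theta\|_2\eta_{\mathcal A}^{-\gamma},\qquad \mathrm{KL}(\text{source data}\,\|\,P^0_{\mathcal A})\le Cp^{-1/6}, \tag{S.7}
$$

where $P^0_{\mathcal A}$ depends on $\theta$ only through $\|\theta\|_2$.

Let $\beta=\theta$ range over the packing with $m=s'$ and $a=c(h\eta_{\mathcal A}^\gamma\wedge\sigma\sqrt{s\eta_0})$. Use a Gaussian target. The contrasts have $\ell_1$ norm at most $h$. The divergence from a common law is at most $n_0a^2/(2\sigma^2)+Cp^{-1/6}$. Fano's inequality gives the source term.

**The target term.** In the target use case (R), with $M=s'-1$, $\pi=c_3\eta_0$, $f=M\pi$, and

$$
\theta=\pm a,\qquad a=c(H\eta_0^\gamma\wedge\sigma s\eta_0\wedge h).
$$

Put $x$ in coordinate 1 and blocks of length $L\ge cp/M$ in the rest of the first half. Then $\mu\le c_2\sigma$, and $\beta=\pm ae_1+\vartheta_S$ is $s'$-sparse. Moreover,

$$
\|\vartheta_S\|_1\le CcH,\qquad \|\vartheta_S\|_2\le(CcH/\sqrt s)\wedge c_2\sigma,
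$$

where $C$ does not depend on $c$. Choose the sources according to the largest summand of

$$
H=h+\sigma s\sqrt{\log p/n_{\mathcal A}}+\sqrt s\,h\eta_{\mathcal A}^\gamma.
$$

- If it is the first, use Gaussian sources with $w^{(k)}=0$. They carry no information about the sign or about $S$.
- If it is the second, use Gaussian sources with $w^{(k)}=\vartheta_S$. Then $n_{\mathcal A}\mu^2/(t\sigma)^2\le(\log p)/12$, and the second part of Lemma 2 applies.
- If it is the third, use the sources of (S.7) with $\vartheta_S$ in place of $\theta$. Given $S$, their law is within divergence $Cp^{-1/6}$ of a law that does not depend on $S$.

In each case the contrasts have $\ell_1$ norm at most $h$ when $c$ is small. By Lemma 2 and Pinsker's inequality, the data laws under the two signs are both within total variation $Cp^{-1/12}$ of a common law. The first coordinates of $\beta$ differ by $2a$. Hence every estimator has error at least $a$ with probability at least $1/4$ under one of the two mixtures, and therefore under one of its components. ∎

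*Proof of Corollary 1.* (i) The quantity $h^2\eta_0^{2\gamma}\wedge\sigma^2s\eta_0$ is at most $h^2\wedge\sigma^2s\eta_0$. It is also at most the geometric mean $\sigma h\sqrt{\eta_0}(s\eta_0^{2\gamma})^{1/2}$. It is therefore $O(\psi)$, and it dominates the source term up to a constant. For the target term, use $s^2\eta_0^2\le s\eta_0$ and

$$
H^2\eta_0^{2\gamma}\lesssim h^2\eta_0^{2\gamma}+\sigma^2s\log p/n_{\mathcal A}.
$$

(ii) Let $T\to\infty$ and $\sigma=K=1$. Up to rounding, take

$$
p=T^4,\quad n_0=T\log p,\quad n_{\mathcal A}=T^{1+\iota}\log p,\quad s=T^{1-\iota},\quad h=T^\gamma.
$$

Since $\gamma=1/2-2\iota$, we have $h\le s\sqrt{\eta_0}$ and $\psi\asymp T^{-2\iota}$. Also $h^2\eta_{\mathcal A}^{2\gamma}\asymp T^{-2\gamma\iota}\ge T^{-\iota}\asymp s\eta_0$. Thus the source term and $\Psi_b$ are both of order $T^{-\iota}$. Finally, $\iota\le1/4$ gives $p\ge n_{\mathcal A}^3$ for large $T$, so Theorems 1 and 2 apply. ∎

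### S3. Proof of Theorem 3

We work with the differenced and rescaled data, so $\sigma=1/3$. Differencing preserves covariances and changes sample sizes and $\kappa$ by constant factors. The errors are now symmetric, and $P(|\varepsilon|\le1/2)\ge1/2$.

Write the objective of Step 1 as $L_n(\theta)+\Omega(\theta)$, where $\theta=(w,(d_k))$ and $\Omega$ is the penalty. Let $L=EL_n$ and $r=\sqrt{s\log p/n_{\mathcal A}}$. For $w=\beta+u$, put

$$
e_k=u+d_k-\delta_k,\quad x=\sum_k\alpha_k|e_k|_k,\quad U=\lambda\|u\|_1,\quad D=\sum_k\alpha_k\lambda_k\|d_k\|_1.
$$

Fix a comparison point $\theta^\circ=(\beta,(d_k^\circ))$, and mark its quantities by $\circ$. Let $F>0$ satisfy $F\ge r^2+\sum_k\alpha_k|e_k^\circ|_k^2+D^\circ$. We claim that, with probability at least $1-1/p$, every minimizer satisfies

$$
\rho(\kappa x)+D\le CF. \tag{S.8}
$$

*Stochastic error.* Let $G$ be the supremum of $|(L_n-L)(\theta)-(L_n-L)(\theta^\circ)|$ over the ball $\Omega(\theta-\theta^\circ)\le R$. The loss $\rho$ is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for convex increasing $\Phi$,

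$$
E\Phi(G)\le E\Phi\Big(4R\max_f\sum_i\epsilon_if_i\Big).
$$

The $\epsilon_i$ are independent signs. The maximum is over $2p(K+1)\le p^4$ signed columns. These have entries $[z_{ij}]_\tau/(n_{\mathcal A}\lambda)$, or entries $[z_{ij}]_{\tau_k}/(n_k\lambda_k)$ within source $k$ and zero elsewhere.

With $t=200\log p$, each column has $|tf_i|\le1$ and $\sum_iE(tf_i)^2\le\log p$. Since $\cosh a\le1+a^2$ on $[-1,1]$, we get $Ee^{tG/(4R)}\le p^5$. Hence $G\le0.12R$ with probability at least $1-1/p$.

*Population loss.* In study $k$, let $\varphi_k(t)=E\{\rho(\varepsilon+t)-\rho(\varepsilon)\}$. This function is even and 1-Lipschitz, and $\varphi_k''(t)=P(|\varepsilon+t|\le1)$ almost everywhere. It follows that $\rho(t)/4\le\varphi_k(t)\le t^2/2$.

The residual at $\theta$ equals

$$
\varepsilon+Q-z^\top e_k+(z-[z]_\tau)^\top u+(z-[z]_{\tau_k})^\top d_k,\qquad Q=(z-[z]_\tau)^\top\beta.
$$

Since $E|z_j-[z_j]_\tau|\le1/\tau$, the last two terms change $L$ by at most $(U+D)/200$. As in Liu and Novikov (2024), we treat the rows with $Q\ne0$ as outliers. We have $P(Q\ne0)\le s/\tau^2=r^2$ and

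$$
|\varphi_k(Q-t)-\varphi_k(Q)-\varphi_k(t)|\le2|t|\,1\{Q\ne0\}.
$$

By Cauchy–Schwarz, for a number $L_*$ not depending on $\theta$,

$$
\Big|L(\theta)-L_*-\sum_k\alpha_kE\varphi_k(z^\top e_k)\Big|\le2rx+\frac{U+D}{200}.
$$

By Jensen's inequality and Assumption 4, the sum is at least $\rho(\kappa x)/4$. At $\theta^\circ$, the same display gives $L(\theta^\circ)-L_*\le CF$.

*Penalty.* Let $S$ be the support of $\beta$. We have $u=\sum_k\alpha_k(e_k-e_k^\circ-d_k+d_k^\circ)$ and $\lambda_k\ge4\lambda$. Hence $2\lambda\|u_S\|_1\le400r(x+x^\circ)+(D+D^\circ)/2$, and

$$
\Omega(\theta)-\Omega(\theta^\circ)\ge U-2\lambda\|u_S\|_1+D-D^\circ\ge U+D/2-400rx-CF.
$$

*Localization.* We use the convexity argument of van de Geer (2008). For $a\in[0,1]$ and $t\ge0$, we have $at\le\rho(t)+a^2/2$. Since $r$ is small, this gives $402rx\le\rho(\kappa x)/8+Cr^2$. Thus any $\theta$ in the ball whose objective is no larger than that of $\theta^\circ$ satisfies

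$$
\rho(\kappa x)/8+(U+D)/4\le C_5F+0.12R.
$$

Take $R=2(4C_5+1)F$. Then $\Omega(\theta-\theta^\circ)\le U+D+D^\circ\le0.98R$. If a minimizer lay outside the ball, convexity would give such a $\theta$ on its boundary, a contradiction. This proves (S.8).

*Applying the claim.* Take $d_k^\circ=\delta_k$ if $\lambda_k\le h$, and $d_k^\circ=0$ otherwise. Since $|v|_k\le\|v\|_1$ and $\sum_k\alpha_k\lambda_k\le C\sqrt{\eta_{\mathcal A}}$, we may take $F=C\mathcal E$. Put $\bar\delta=\sum_k\alpha_k\delta_k$. As $\mathcal E$ is small and $|v|_0\le|v|_k$, (S.8) gives

$$
|\bar w-\beta-\bar\delta|_0^2\le x^2\le C\mathcal E.
$$

Condition on the sources. Step 2 is the same problem with one study, true contrast $\beta-\bar w$, and no shared coefficient. The proof of (S.8) applies with $u=0$, $Q=0$ and $r=0$. Take $d^\circ=-\bar\delta$ if $\lambda_0\le h$, and $d^\circ=0$ otherwise. Again $F=C\mathcal E$ is admissible. With conditional probability at least $1-1/p$,

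$$
|\hat\beta^{\rm H}-\beta|_0^2+\lambda_0\|\hat d\|_1\le C\mathcal E.
$$

This proves the first assertion.

For the second, let $Z$ be the original target design. Write $\hat\beta^{\rm H}-\beta=e^\circ+v$, where $e^\circ=\bar w+d^\circ-\beta$ is independent of $Z$ and $v=\hat d-d^\circ$. The bounds above give

$$
\|e^\circ\|_2^2+\|v\|_2^2+\sqrt{\eta_0}\|v\|_1\le C\mathcal E.
$$

By Bernstein's inequality, a net argument and a union bound, outside probability $2e^{-n_0}\le2/p$ we have $\|Za\|_{n_0}\le C\|a\|_2$ both for $a=e^\circ$ and for all $\lceil1/\eta_0\rceil$-sparse $a$. Split $v$ into blocks of that size, in decreasing order of magnitude. This gives

$$
\|Zv\|_{n_0}\le C(\|v\|_2+\sqrt{\eta_0}\|v\|_1)\le C\sqrt{\mathcal E}.\qquad∎
$$
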